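# Memory Criteria for Stream Queries with Linear Arithmetic: Polylogarithmic Memory Is Decidable, Sublinear Memory Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream engine should know, when a query is registered, how much memory the query will take. We study this question for select-project-join (SPJ) queries with self-joins, top-level union and difference, and linear arithmetic over integer attributes and timestamps. Tuples arrive in timestamp order, boundedly many per timestamp, and $N$ bounds all numbers seen.

For duplicate eliminating queries we prove a decidable trichotomy. Either constantly many tuples suffice; or polylogarithmically many suffice and deterministic algorithms need $\Omega(\log^2N)$ bits; or even randomized algorithms need $2^{(\log N)^{\Omega(1)}}$ bits. Duplicate preserving queries need either constantly many tuples and counters or, deterministically, $N^{\Omega(1)}$ bits, and this is decidable too. In contrast, it is undecidable whether a union of such SPJ queries can be evaluated with $o(N)$ bits. The main tool is a decidable growth trichotomy for cliques in hypergraphs definable in Presburger arithmetic.

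## 1 Introduction

A continuous query runs for an unlimited time on a machine with limited memory. Whether this is feasible is hard to see from the query, particularly if it was generated by rewriting and unfolding in ontology-based data access (OBDA). Arasu et al. (2004) characterized bounded-memory computability for SPJ queries with comparisons. Schiff and Özçep (2020) added application time. They gave a sufficient criterion for duplicate eliminating queries and proposed an exact one for duplicate preserving queries. They left negation open, as well as comparisons of timestamps with data, noting that time can be converted to data in several ways.

We allow all linear conversions at once. Selections can then express windows, deadlines, rates, relative tolerances and periodic schedules. This changes the nature of the problem. There are queries whose optimal memory is $\Theta(\log^2N)$ bits, and others for which it is $2^{\Theta(\sqrt{\log N})}$. A query can therefore be unbounded and still be cheap. The useful question becomes the usual one for streaming algorithms: does polylogarithmic memory suffice?

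In the ordered, bounded-rate model described below, we prove three results.

- For duplicate eliminating queries, bounded and polylogarithmic memory are both decidable, and each is followed by a gap (Theorem 3). One algorithm, which only stores input tuples, achieves both upper bounds.
- For duplicate preserving queries and deterministic algorithms, nothing lies between bounded and polynomial memory, and the case is decidable (Theorem 2).
- Sublinear memory is undecidable, already for Boolean unions of SPJ queries (Theorem 4).

The positive results apply to every OBDA setting in which rewriting and unfolding produce a query of our language. They rest on Theorem 1, which classifies how many integer points can avoid a finite list of linear patterns. All proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take logarithms to base 2. Hidden constants may depend on the query and on the rate bound $b$ of Section 3.

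A *fact* is an integer vector of fixed length. One coordinate names its stream, and one is a nonnegative timestamp.

**Definition 1.** A *linear SPJ query* is given by a selection $P(x_1,\dots,x_\kappa,y,t)$. This is a Boolean combination of linear inequalities and congruences, with integer coefficients, in the coordinates of $\kappa\ge1$ facts, an output tuple $y$ and the current time $t$. A *match* for $(y,t)$ in a set of facts is a $\kappa$-tuple of its facts that satisfies $P$.

**Definition 2.** Let $q_1,\dots,q_g$ be linear SPJ queries, each on at most $\kappa$ facts. A *duplicate eliminating query* is a Boolean combination of the statements "$q_i$ has a match". A *duplicate preserving query* is an integer linear combination of the numbers of matches of the $q_i$.

The value of a query $Q$ on a finite set $\mathcal H$ of facts is written $Q(\mathcal H;y,t)$. We assume that it is true, or nonzero, for only finitely many $y$.

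Static relations and the end times of finite streams can be written into the selections. Repeated tuples are distinguished by a serial number. To report only new answers, take the difference of the query and its copy restricted to timestamps below $t$.

## 3 Execution Model

Facts arrive in timestamp order, in one batch per time step. A set of facts is *admissible* if at most $b$ of them share any timestamp. The constant $b$ is given with the query.

A *history at time $t$* is an admissible set with timestamps at most $t$. A *continuation from $t$* is a triple $(V,y,t')$, where $t'>t$ and $V$ is admissible with timestamps in $(t,t']$. Its *answer* on the history $\mathcal H$ is $Q(\mathcal H\cup V;y,t')$.

An *evaluator* knows the time and outputs the value of the query, for all $y$, after each batch. Its *memory* $M(N)$ is the largest number of bits that it keeps between two steps, over histories at times $t\le N$ with all numbers in $[-N,N]$. A randomized evaluator must get each individual answer right with probability at least $2/3$.

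A unit of memory holds an attribute value or a count. Accordingly, a query is *bounded-memory computable* if some deterministic evaluator has $M(N)=O(\log N)$.

## 4 Preprocessing of Queries

Sections 6 and 7 turn a query into a Presburger-definable relation $\Phi\subseteq(\mathbb Z^d)^k$ with $k\ge2$. A *clique* is a finite set $A$ with $A^k\subseteq\Phi$. Let $\omega(N)$ be the largest size of a clique in $[-N,N]^d$. We prepare $\Phi$ in three steps.

1. Eliminate quantifiers, and choose a common multiple $m$ of all moduli.
2. Treat each residue class $\rho+m\mathbb Z^d$ separately, substituting $x=\rho+mx'$. Up to constant factors in its argument and value, $\omega$ is the maximum over the classes. Within a class, $\Phi$ is a Boolean function of the signs of a finite set $\mathcal L$ of *forms* $\ell=c_\ell+\sum_{i\le k}f_i(x_i)$, with integer linear $f_i$. Add the coordinates of $x_1-x_2$ to $\mathcal L$.
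3. Let $\mathcal F$ contain all subset sums of $f_1,\dots,f_k$, and let $\mathcal F_\emptyset$ contain the affine function $c_\ell+\sum_i f_i$, for each $\ell\in\mathcal L$.

We are free to enlarge $\mathcal L$ and to replace $m$ by a multiple.

**Definition 3.** A *family of degree $r$* on the *levels* $[h]$ consists of vectors $u_I\in\mathbb Z^d$ for $I\subseteq[h]$, $|I|\le r$. A *term* is a pair $(f,I)$, with $f\in\mathcal F$ if $I\ne\emptyset$ and $f\in\mathcal F_\emptyset$ otherwise. Its value is $f(u_I)$.

- The family is *$K$-separated* if nonzero terms with different index sets differ in absolute value by a factor of at least $K$.
- It is *uniform* if the signs of any two terms $(f,I),(g,J)$, and the comparison of their absolute values, are preserved by every increasing map $I\cup J\to[h]$.

A family defines the points $a_s=\sum_{I\subseteq s,\,|I|\le r}u_I$ for $s\subseteq[h]$. For $\bar s=(s_1,\dots,s_k)$ we have
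$$\ell(a_{s_1},\dots,a_{s_k})=\sum_I\ell_I(u_I),\qquad \ell_\emptyset=c_\ell+\sum_i f_i,\qquad \ell_I=\sum_{i:\,I\subseteq s_i}f_i\quad(I\neq\emptyset).\tag{1}$$
In a $K$-separated family with $K>1$, the *leading sign* of $\ell$ at $\bar s$ is the sign of the summand of largest absolute value, or $0$ if all vanish. It is the true sign whenever $K$ exceeds the number of nonzero summands.

Put $H_0=k(|\mathcal L|+3)$. Let $K_0\ge2$ be the constant computed in Lemma 1.

**Definition 4.** Consider a uniform $K_0$-separated family on $[H_0]$ with $u_{\{1\}}\ne0$.

- It is a *line certificate* if it has degree 1 and the leading signs satisfy $\Phi$ at every tuple $\bar s$ of singletons.
- It is a *cube certificate* if it has degree $k$ and the leading signs satisfy $\Phi$ at every $\bar s$.

**Theorem 1.** *For every Presburger-definable $\Phi$, exactly one of the following conditions holds, and it is decidable which.*

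- **C1:** *No residue class has a line certificate. Then $\omega$ is bounded.*
- **C2:** *Some class has a line certificate, and none has a cube certificate. Then $\Omega(\log N)\le\omega(N)\le(\log N)^{O(1)}$.*
- **C3:** *Some class has a cube certificate. Then $\omega(N)\ge2^{(\log N)^{1/(k+1)}}$ for all large $N$.*

A certificate can be stretched to any number of levels. The hard direction is to find a cube certificate in every clique of more than polylogarithmic size. We draw a random cube from the clique and show that its expansion (1) is governed by the summands of degree at most $k$. There are only polynomially many of these, which produces the gap.

## 5 Example Queries

The streams are $S(A,I)$, $T(B,J)$ and $U(C,K)$, with timestamps $I,J,K$.

**Example 1.** Raise an alarm when the current $T$-fact exceeds an earlier $S$-fact at a rate above 5, that is, $B-A>5(J-I)$. It suffices to keep one $S$-fact minimizing $A-5I$.

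**Example 2.** Raise an alarm when the current $T$-fact and an earlier $S$-fact satisfy $1\le A\le B\le2A$. It suffices to keep the least and greatest $A$ in each range $[2^i,2^{i+1})$. None of the values $4^i$ can stand in for another, so the query falls under C2 in Theorem 3. Its optimal deterministic memory is $\Theta(\log^2N)$.

**Example 3.** Call a set of integers *layered* if its positive distances obey two rules.

- No two distances satisfy $2d<d'\le8d$.
- Suppose that the distances $d=x'-x$ and $d'=z'-z$ are within a factor of 2 and that $z-x>4d$. Then $|d-d'|$ is nonzero and is at least every distance smaller than $d/2$.

Ask whether the $S$-values are not layered or some $T$-value equals an earlier $S$-value. This union of linear SPJ queries has optimal memory $2^{\Theta(\sqrt{\log N})}$, as shown in the appendix.

**Example 4.** At each step, count the new triples with $I>K$ and $J>K$. It suffices to maintain the numbers $n_U$ of $U$-facts, $n_{US}$ of pairs with $K<I$, and $n_{UT}$ of pairs with $K<J$. A batch with $i$ facts of $S$ and $j$ facts of $T$ creates $i\,n_{UT}+j\,n_{US}+ij\,n_U$ triples. Here $U$ has two parents in the dependency graph of Schiff and Özçep. So the tree condition of their Theorem 1, as used in its proof, is not necessary for bounded memory.

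## 6 Duplicate Preserving Queries

Let $\mathrm{wt}(T;y,t)$ count the matches whose set of facts is exactly $T$, each with its coefficient in $Q$. Then $Q(\mathcal H;y,t)=\sum_{T\subseteq\mathcal H}\mathrm{wt}(T;y,t)$, and $\mathrm{wt}$ vanishes for $|T|>\kappa$.

Two histories $C,C'$ at time $t$ are *equivalent* if $\mathrm{wt}(C\cup V;y,t')=\mathrm{wt}(C'\cup V;y,t')$ for every continuation. A history is *null* if these weights are all zero. For histories of at most $\kappa$ facts, both notions are Presburger-definable.

Encode a pair $(t,C)$, where $C$ is a list of at most $\kappa$ distinct facts, as an integer vector. Let $\Phi_Q$ hold for $b+1$ such pairs if they agree on $t$ and $|C|$, their union is a history at time $t$, and distinct pairs among them are inequivalent.

**Theorem 2.** *Let $Q$ be duplicate preserving. If $\Phi_Q$ satisfies C1, then $Q$ can be evaluated with constantly many facts and counters, in $O(\log N)$ bits. Otherwise every deterministic evaluator needs $\Omega(N^{1/\kappa})$ bits. It is decidable which case holds.*

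The evaluator keeps one representative and one counter for each non-null class of subsets of the history.

## 7 Duplicate Eliminating Queries

The *greedy evaluator* keeps a set $\mathit{Syn}$ of facts. A fact in $\mathit{Syn}$ is *redundant* if deleting it changes the answer of no continuation. At each step, the evaluator adds the batch, evaluates $Q$ on $\mathit{Syn}$, and deletes redundant facts one at a time until none is left.

A *block* records why a fact must be kept. It is a tuple $x=(t,e,C,V,y,t',\alpha,\beta)$ in which

- $e$ is a fact, and $C,V$ are lists of at most $2g\kappa$ facts;
- $(V,y,t')$ is a continuation from $t$;
- $\alpha,\beta\in\{0,1\}^g$ are truth vectors on which the Boolean combination $Q$ differs.

Let $\mathrm{tv}_x(T)\in\{0,1\}^g$ record which $q_i$ have a match for $(y,t')$ in $T\cup V$.

**Definition 5.** A finite set $A$ of blocks, with $U=\bigcup_{x\in A}(C_x\cup\{e_x\})$, is *fooling* if:

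- **F1:** the blocks agree on $t,\alpha,\beta,|C|,|V|$, and $U$ is a history at time $t$;
- **F2:** the facts $e_x$ are pairwise distinct, and none belongs to any $C_z$;
- **F3:** for each $x\in A$, $\mathrm{tv}_x(C_x\cup\{e_x\})=\mathrm{tv}_x(U)=\alpha$ and $\mathrm{tv}_x(C_x)=\mathrm{tv}_x(U\setminus\{e_x\})=\beta$.

Encode blocks as integer vectors. Put $k=\max(\kappa,b)+1$, and let $\Phi_Q$ hold for the $k$-tuples whose entries form a fooling set.

**Theorem 3.** *Let $Q$ be duplicate eliminating. It is decidable which of C1–C3 holds for $\Phi_Q$.*

1. *Under C1, the greedy evaluator stores $O(1)$ facts.*
2. *Under C2, it stores $(\log N)^{O(1)}$ facts, and every deterministic evaluator needs $\Omega(\log^2N)$ bits.*
3. *Under C3, every evaluator, even a randomized one, needs $2^{(\log N)^c}$ bits for some $c>0$ and all large $N$.*

*In particular, bounded memory and polylogarithmic memory are decidable properties of $Q$.*

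Example 2 shows that the lower bound in the second case is tight. Example 3 shows that the third cannot be raised to $N^{\Omega(1)}$.

## 8 Sublinear Memory

Finite certificates cannot settle the top of the memory scale.

**Theorem 4.** *There is a computable class of Boolean unions of linear SPJ queries, with $b=1$, in which each query has exactly one of the following properties, and it is undecidable which.*

1. *Every evaluator, even a randomized one, needs $\Omega(N)$ bits.*
2. *Some deterministic evaluator uses $O(N^{1-\varepsilon})$ bits, where $\varepsilon>0$ depends on the query.*

These queries become permanently true when the input breaks certain linear rules. A stream that obeys the rules and is dense in time must encode a large tiling of the hyperbolic plane.

## 9 Related Work

The closest works are Arasu et al. (2004) and Schiff and Özçep (2020). From them we take the execution model and the idea of a synopsis made of tuples and counters. Their selections compare attributes with attributes or constants, and their criteria concern constant memory. Ronca et al. (2018) study when past facts can be forgotten in temporal Datalog. Hitarth and Praveen (2022) show that bounded memory is undecidable for their processor of automata-defined windows.

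Bergsträßer et al. (2024) decide the existence of infinite cliques in graphs definable in linear arithmetic. Theorem 1 concerns any arity and the growth of finite cliques, which can be unbounded when no infinite clique exists. Bukh and Matoušek (2014), building on Rosenthal, decide Ramsey properties of one-dimensional semialgebraic predicates through fast-growing sequences. Jin and Tomon (2022) shift the coordinates of a semilinear hypergraph to obtain exponential sequences. Lemma 3 is a simultaneous, integral version of that idea. Lemma 4 is in the spirit of the cube lemmas of Hilbert and Szemerédi, but it controls the signs of all forms.

Theorem 2 uses the Hankel-rank viewpoint of weighted automata and a standard hypercontractive estimate. Theorem 4 combines Kari's (2007) undecidability theorem with the classical dimension bound for porous sets (see Luukkainen 1998). Reading labels from differences of points is a device of geometric stepping-up constructions, as in Jin and Tomon.

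## 10 Conclusion and Future Work

For our language, one can decide whether a query admits bounded or polylogarithmic memory, but not whether it admits sublinear memory.

Two natural extensions lose decidability even for bounded memory. With multiplication, conjoin an equi-join with the test that a third stream contains a root of a given polynomial. With nested negation, conjoin it with a first-order sentence about a third stream. The resulting query is bounded-memory computable exactly if there is no root, or no finite model.

We have not determined the computational complexity of the decision procedures. We also leave open whether memory $N^{o(1)}$ is decidable for duplicate eliminating queries, and whether the deterministic lower bounds extend to randomized evaluators.

# Appendix: Proofs

Besides Ramsey's theorem and quantifier elimination for Presburger arithmetic, we use the following known results.

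- **Index.** If Alice holds $Y\subseteq[n]$ and Bob holds $i$, a one-way randomized protocol deciding $i\in Y$ needs $\Omega(n)$ bits (Kremer et al. 1999).
- **Small solutions.** If an integer system $Ax\le v$ in $n$ variables has an integer solution, it has one with entries at most $(n+1)\Delta$ in absolute value. Here $\Delta$ is the largest absolute subdeterminant of $[A\ v]$ (Schrijver 1986, Section 17.1).
- **Hypercontractivity.** A polynomial $p$ of degree at most $\kappa$ on the uniform Boolean cube satisfies $\|p\|_q\le(q-1)^{\kappa/2}\|p\|_2$ for $q\ge2$ (O'Donnell 2014, Theorem 9.21).
- **Independent sets.** A loopless digraph with $n$ vertices and outdegree at most $r$ has an independent set of size at least $n/(2r+1)$.

## A Proof of Theorem 1

We work in one residue class.

### Certificates give cliques

**Lemma 1.** *There is a computable $K_0$ with the following property. Let $u$ be a uniform $K_0$-separated family of degree $r\le k$ on $[H_0]$. For all integers $h,W\ge1$ and $K\ge2$ there is a $K$-separated family $u'$ on $[h]$ such that:*

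- *the signs of terms, and the comparisons of terms with different index sets, agree with those of $u$ under increasing maps;*
- *all entries are at most $WK^{O(h^r)}$ in absolute value, and $W$ divides $u'_I$ for $I\neq\emptyset$.*

*Proof.* Give the terms over $[h]$ signs, and compare their absolute values, by mapping their indices increasingly into $[H_0]$. This is well defined by uniformity. It is a total preorder because any three terms fit into $[H_0]$. Nonzero terms with different index sets are never tied.

List the nonzero terms in increasing order. Cut the list into maximal *runs* with a common index set, numbered $1,2,\dots$. There are $O(h^r)$ runs.

Write $f^\circ$ for the linear part of $f$. A vector $v$ *fits* run $e$, with index set $I$, if

- $f^\circ(v)$ has the sign of $(f,I)$ for each term in the run, and
- $f^\circ(v)=0$ for each term $(f,I)$ that is zero or lies in a lower run.

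Let $e\ge2$. Choose a term $(g,J)$ of run $e-1$, so that $J\ne I$. Identify $I\cup J$ increasingly with a subset of $[H_0]$, and put $z=|g(u_J)|\ge1$. Terms of run $e$ have $|f(u_I)|\ge K_0z$. The terms to be annihilated have $|f(u_I)|\le z$, and hence $|f^\circ(u_I)|\le(1+c)z$, where $c=\max|c_\ell|$.

Project $u_I$ orthogonally onto the common kernel of the latter linear parts. This changes each $f\in\mathcal F$ by at most $\gamma(1+c)z$, for a constant $\gamma$ computable from $\mathcal F$. Take $K_0>c+\gamma(1+c)+1$. The projection then fits the run, and clearing denominators gives an integer vector $v_e$.

For run 1, take $v_1=u_I$, after the same identification, if $I\ne\emptyset$. Take $v_1=0$ otherwise. All $v_e$ come from a finite set independent of $h$. Define
$$u'_I=W\sum_{e\text{ a run of }I}R^e v_e\quad(I\ne\emptyset),\qquad u'_\emptyset=u_\emptyset+W\sum_{e\text{ a run of }\emptyset}R^e v_e,$$
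where $R$ is a sufficiently large constant multiple of $K$.

Zero terms stay zero. A term of run $e$ has the prescribed sign and absolute value $\Theta(WR^e)$. The only exception is run 1 with index set $\emptyset$, whose terms keep their values $f(u_\emptyset)$. The claims follow. ∎

Stretch a line certificate with $K=k+2$. For a tuple of singletons, (1) has at most $k+1$ nonzero summands. So the true signs are the leading signs, and they depend only on the order type of the indices. The points $a_{\{1\}},\dots,a_{\{h\}}$ therefore form a clique with entries $2^{O(h)}$.

Stretch a cube certificate with $K=(h+1)^k+1$, so that again leading signs are true signs. Given $\bar s$, let $B$ be the union of the index sets of the leading summands of all forms. Then $|B|\le k|\mathcal L|\le H_0$. Replacing each $s_i$ by $s_i\cap B$ preserves the summands with $I\subseteq B$ and annihilates the others. It thus preserves all leading signs. Mapping $B$ into $[H_0]$ shows that these signs satisfy $\Phi$. So the points $a_s$ form a clique with entries $2^{O(h^k\log h)}$.

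In both cases the points are distinct. If $j$ lies in exactly one of $s,s'$, some coordinate of $a_s-a_{s'}$ has a nonzero summand at $\{j\}$, and hence a nonzero leading sign. This proves the lower bounds in C2 and C3.

### Cliques give certificates

Call a family *$\Lambda$-lacunary* if the following holds for every $f\in\mathcal F$. Whenever $J$ arises from $I$ by replacing one element, one of $|f(u_I)|,|f(u_J)|$ is at least $\Lambda$ times the other. Put $K_1=\max(K_0,2^{H_0+1})$.

**Lemma 2.** *There is $H$ such that every $K_1^2$-lacunary family of degree at most $k$ on $H$ levels is uniform and $K_1$-separated on some $H_0$ of its levels.*

*Proof.* By Ramsey's theorem, find many levels on which the following depend only on $f,g$ and the order type of $(I,J)$: the signs of terms, the comparisons of $|f(u_I)|$ with $|g(u_J)|$, and the comparisons of $|f(u_I)|$ with $K_1|g(u_J)|$. Keep every second level, discarding the last one.

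Suppose that nonzero terms $(f,I),(g,J)$ with $I\ne J$ are within a factor less than $K_1$. Without loss of generality there is $j\in I\setminus J$. Replace $j$ by the next discarded level to obtain $I'$. The order type is unchanged, so $(f,I')$ is also within a factor less than $K_1$ of $(g,J)$. This contradicts lacunarity for $I,I'$. ∎

**Lemma 3.** *If $\omega$ is unbounded, there is a line certificate.*

*Proof.* Fix large $\Lambda$ and $n$. Let $D$ be a common multiple of the nonzero minors of the matrix with rows $\mathcal F$.

By pigeonhole and Ramsey's theorem, a large clique contains a long sequence of distinct points $a_i$, congruent modulo $D$, with two properties. First, each $f\in\mathcal F$ is constant or strictly monotone on it. Second, for nonconstant $f,g$, the ratio
$$|f(a_j-a_i)|\,/\,|g(a_q-a_p)|\qquad(i<j<p<q)$$
is always at least $\Lambda$, always at most $1/\Lambda$, or always strictly between.

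The third alternative is impossible, since $\Lambda^2$ consecutive increments of $f$ add up to one increment. Keep every second point. The inequalities then also hold for $j=p$: by monotonicity, we may shorten the interval on the larger side to a discarded point.

Taking $g=f$, each nonconstant $f$ is *growing* (later increments are larger) or *decaying*. Index the sequence as $a_{-1},a_0,\dots,a_{n+2}$. Put
$$w_f=\min_{0\le i\le n}|f(a_{i+1}-a_i)|,\qquad T_f=|f(a_{n+1}-a_0)|.$$

Let $f$ be growing and $g$ decaying. If early $f$-increments dominate late $g$-increments, then $w_f\ge|f(a_0-a_{-1})|\ge T_g$. Otherwise $w_g\ge|g(a_{n+2}-a_{n+1})|\ge T_f$. Since $T_f>w_f$ and $T_g>w_g$, we obtain, for functionals of opposite kinds in either order,
$$w_g\le w_f\ \Longrightarrow\ T_g\le w_f.\tag{2}$$

Let $z_f=f(a_{n+1})$ for decaying $f$, and $z_f=f(a_0)$ otherwise. Select a basis from $\mathcal F$ greedily, in order of increasing $w_f$. Define $z$ by $g(z)=z_g$ for each basis element $g$. By Cramer's rule and the choice of $D$, the vector $z-a_0$ is integral.

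Each $f$ is a combination, with bounded coefficients, of basis elements $g$ with $w_g\le w_f$. Only those of the opposite kind contribute to $f(z)-z_f$, each a bounded multiple of $T_g$. By (2), $|f(z)-z_f|\le Cw_f$, where $C$ depends only on $\mathcal F$.

For nonconstant $f$ and $2\le i\le n-1$, the numbers $|f(a_i)-z_f|$ are at least $\Lambda w_f$ and differ pairwise by factors of at least $\Lambda$. So, for $\Lambda\ge2C$, the family $u_\emptyset=z$, $u_{\{i\}}=a_i-z$ is $(\Lambda/3)$-lacunary. Also $u_{\{i\}}\ne0$, since some coordinate is nonconstant.

Apply Lemma 2. On the remaining levels, leading signs at singletons are true signs of points in a clique. ∎

**Lemma 4.** *There is $C$ such that, for large $N$, a clique $A\subseteq[-N,N]^d$ with $|A|\ge(\log N)^C$ yields a cube certificate.*

*Proof.* Put $L=\log N$ and $\Lambda=K_1^2$, and take $H$ from Lemma 2. Fix $\varepsilon>0$ with $(1+\varepsilon)^{2^H}\le1+1/(2\Lambda)$. We choose points $a_s\in A$ for $s\subseteq[H]$ at random, and put
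$$u_I=\sum_{T\subseteq I}(-1)^{|I\setminus T|}a_T,\qquad\text{so that}\qquad a_s=\sum_{I\subseteq s}u_I.$$

*Step 1: the desired property.* A *$j$-object* is an array of points of $A$ indexed by the subsets of $\{j+1,\dots,H\}$. A $(j-1)$-object is a pair of $j$-objects, its *halves*. The whole cube consists of one $(j-1)$-object for each $p\subseteq[j-1]$, with halves
$$X_p^0=(a_{p\cup s})_s,\qquad X_p^1=(a_{p\cup\{j\}\cup s})_s.$$

For $f\in\mathcal F$ and nonempty $I\not\ni j$, define a *$j$-test* on $j$-objects $Y_p$ by
$$\Psi((Y_p)_p)=\sum_{T\subseteq I}(-1)^{|I\setminus T|}f\big(Y_{T\cap[j-1]}(T\setminus[j])\big).$$
It has the form $\sum_p\varphi_p(Y_p)$ and takes integer values of size $O(N)$.

Call the cube *stable* if the following holds for every $j$, every $j$-test and every choice of halves $Y_p\in\{X_p^0,X_p^1\}$: switching one choice changes $\Psi$ by at most $\varepsilon|\Psi|$.

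*Step 2: cells.* Let $\mu$ be any distribution on $j$-objects, and let $0<\eta<1$. We claim that the $j$-objects can be partitioned into at most $(C_1L/\eta)^{C_1}$ *cells*, for a constant $C_1$, with the following property. Take any test, any position $p$, and any $X,X'$ in one cell. If the other arguments are drawn independently from $\mu$, then replacing $Y_p=X$ by $X'$ changes $\Psi$ by more than $\varepsilon|\Psi|$ with probability at most $\eta$.

Write $\Psi=\varphi_p(Y_p)+Z$. Let $\Theta$ consist of $0$ and the numbers $\pm(1+\varepsilon)^i$, $i\ge0$, continued just beyond the range of $\Psi$. Then $|\Theta|=O(L)$. Two integer values of $\Psi$ are within a factor $1+\varepsilon$ unless the closed interval between them meets $\Theta$.

The measure $\nu(E)=\mathbb E\,|(\Theta-Z)\cap E|$ on the real line has total mass $O(L)$. Cut the line into $O(L/\eta)$ single points and open intervals, each interval of measure at most $\eta$. Group the objects $X$ by the piece containing $\varphi_p(X)$. This works for the given test and position. The common refinement over the constantly many tests and positions proves the claim.

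*Step 3: the distribution.* For a small constant $c>0$, define in increasing order of $j$
$$\Delta_j=\prod_{i<j}(4n_i)^{2^{i-1}},\qquad\eta_j=c/\Delta_j,\qquad n_j=(C_1L/\eta_j)^{C_1}.$$
Since $H$ is constant, $\Delta_{H+1}=L^{O(1)}$.

Now construct distributions $\mu_j$ on $j$-objects in decreasing order of $j$. Let $\mu_H$ be uniform on $A$. Given $\mu_j$, form the cells for $\eta_j$. Call a cell heavy if its mass is at least $1/(2n_j)$. The heavy cells have total mass at least $1/2$. To sample $\mu_{j-1}$, draw a heavy cell with probability proportional to its mass, and draw both halves independently from $\mu_j$ conditioned on that cell.

Each half has law at most $2\mu_j$, and $\mu_{j-1}\le4n_j\,\mu_j\otimes\mu_j$ pointwise. By induction,
$$\mu_0\le\Delta_j\,\mu_{j-1}^{\otimes2^{j-1}}\qquad(1\le j\le H+1).\tag{3}$$

Under the product measure in (3), a specified failure of stability at level $j$ has probability at most $2^{2^H}\eta_j$. Indeed, the two switched halves share a cell, and the other chosen halves are independent of them and of each other, with laws at most $2\mu_j$. Under $\mu_0$ the probability is therefore at most $2^{2^H}c$. There are constantly many possible failures, so for small $c$ the cube is stable with probability above $3/4$.

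By (3) for $j=H+1$, two points coincide with probability at most $4^H\Delta_{H+1}/|A|$. This is below $1/4$ if $C$ is large. Fix a stable cube of distinct points.

*Step 4: decay.* On the halves $X_p^0$, the test for $f,I,j$ equals $f(u_I)$. Switching any set of halves, one at a time, changes it by at most $|f(u_I)|/(2\Lambda)$. Switching all of them adds $f(u_{I\cup\{j\}})$. Hence
$$|f(u_{I\cup\{j\}})|\le|f(u_I)|/(2\Lambda)\qquad(I\ne\emptyset,\ j\notin I).\tag{4}$$

Next let $i\in I$ with $i<j$, and put $J=(I\setminus\{i\})\cup\{j\}$. Switching exactly the halves with $i\in p$ adds $f(u_J)+f(u_{I\cup\{j\}})$. With (4), this gives $|f(u_J)|\le|f(u_I)|/\Lambda$. So $(u_I)_{|I|\le k}$ is $\Lambda$-lacunary. Restrict it to the $H_0$ levels given by Lemma 2.

*Step 5: truncation.* Let $\bar s$ use only these levels. The true value of $\ell$ at $\bar s$ is the sum (1) over all $I$, which has at most $2^{H_0}$ summands.

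Suppose $|I|>k$. Choose one element of $I\setminus s_i$ for each $i$ with $I\not\subseteq s_i$, or an arbitrary element of $I$ if there is no such $i$. The resulting nonempty set $I'\subseteq I$ has $|I'|\le k$ and $\ell_{I'}=\ell_I$. By (4),
$$|\ell_I(u_I)|\le|\ell_{I'}(u_{I'})|/\Lambda.$$

Thus every other summand is at most $1/K_1$ times the largest summand of degree at most $k$, in absolute value. The leading signs of the truncated family are therefore the true signs of points of $A$, and they satisfy $\Phi$. Finally, $u_{\{j\}}=a_{\{j\}}-a_\emptyset\ne0$. ∎

Lemmas 3 and 4 give the upper bounds in C1 and C2. A cube certificate makes $\omega$ unbounded, so C3 excludes C1. A certificate consists of a fixed number of integers subject to a Boolean combination of linear inequalities, so its existence is decidable. This proves Theorem 1. ∎

### Paths

The memory lower bounds need a continuous version of a line certificate. For an integer $W$, the *grid* is $\frac1W\mathbb Z\cap[1,h]$. Positions $\sigma<\tau$ are *far* if $\lceil\sigma\rceil<\lfloor\tau\rfloor$.

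**Lemma 5.** *If $\omega$ is unbounded, then for all $h,W$ there is a map $a:[1,h]\to\mathbb R^d$, affine between consecutive integers, with the following properties.*

(a) *On the grid, the values are integral, lie in one residue class, and have size at most $W2^{O(h)}$. Neighboring values differ by at most $2^{O(h)}$. Each coordinate is constant or takes pairwise distinct values at the integers.*

(b) *At grid positions that are pairwise equal or far, the signs of all forms depend only on the order type. Pairwise far positions give distinct points that form a clique.*

(c) *Let $J$ be an interval with integer endpoints. In a form, replace each argument by $a(\sigma)$, $a(\tau)$ or some $a(\pi)$. The grid positions $\pi$ are fixed, far from each other and far from all of $J$. Suppose that for some grid point $\sigma\in J$, the sign varies as $\tau$ ranges over the grid in $J$. Then the form has a nonzero integer slope in $W\sigma$ on every interval between consecutive integers.*

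*Proof.* Stretch a line certificate with $K=k+2$ and the given $W$. Return to the original coordinates and interpolate its points linearly. By uniformity of signs and by separation, each $f\in\mathcal F$ either vanishes on all $u'_{\{i\}}$ or takes pairwise distinct values on them. Together with Lemma 1, this gives (a).

In (b), the value of a form is a convex combination of its values at integer roundings of the positions, with equal positions rounded equally. All these roundings have the same order type, and hence the same sign. Distinctness follows from the forms for $x_1-x_2$.

In (c), the form depends on $a(\sigma)$ through one $f\in\mathcal F$. If $f$ were constant on the path, we could replace $\sigma$ by $\tau$ without changing the value. By (b), the sign would then be independent of $\tau$. So $f$ takes distinct values at the integers. ∎

## B Proof of Theorem 2

Decidability follows from Theorem 1.

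**Upper bound.** Let $B$ be the batch at time $t+1$ and let $B'\subseteq B$. If $C,C'$ are equivalent at time $t$, then $C\cup B'$ and $C'\cup B'$ are equivalent at time $t+1$. Nullity is preserved in the same way.

The evaluator stores a pair $(C,n)$ for each non-null class of subsets of the history, where $C$ is a representative and $n$ is the size of the class. On receiving $B$, it forms all pairs $(C\cup B',n)$ and outputs $\sum n\cdot\mathrm{wt}(C\cup B';y,t+1)$. It then discards null representatives and merges equivalent ones, adding their counters.

Non-null sets have at most $\kappa$ facts, so all counters are $N^{O(1)}$. Representatives of equal size form a clique of $\Phi_Q$. Under C1 there are therefore $O(1)$ of them.

**Lower bound.** Suppose that $\omega$ is unbounded. Include in $\mathcal L$ the forms of a quantifier-free definition of equivalence. Include in $m$ its moduli and those of $Q$. Take a path with $h=b+3$ and large $W$, and write $a(\sigma)=(t,C(\sigma))$. The time $t$ is constant along the path.

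*Many classes.* For a grid point $\sigma\in[1,2]$, the set $C(\sigma)$ is equivalent to itself but not to $C(3)$. Let $\tau$ be the first grid point at which equivalence with $C(\sigma)$ changes between $\tau$ and $\tau+1/W$. This point depends only on the class of $C(\sigma)$.

Some form changes sign there, so its value at $(\sigma,\tau)$ is $O(1)$. By Lemma 5(c), only $O(1)$ grid points $\sigma\in[1,2]$ satisfy this for a given $\tau$ and form. Each class thus contains $O(1)$ of them.

*One history.* If a fact in the list has a constant timestamp along the path, the whole fact is constant. Otherwise $a(1),\dots,a(b+1)$ would violate admissibility. All other timestamps are injective in $\sigma\in[1,2]$.

Discard the $O(1)$ points $\sigma$ at which a varying timestamp equals a constant one. Each remaining $\sigma$ shares a varying timestamp with $O(1)$ others. We can therefore select $\Omega(W)$ pairwise inequivalent sets $C(\sigma)$ whose union $\mathcal H$ is admissible.

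*Large rank.* Consider the matrix $\mathrm{wt}(C\cup V;y,t')$, with rows $C\subseteq\mathcal H$ and columns indexed by continuations. Let $\rho$ be its rank. On the selected rows, each column is a step function of $\sigma$ with $O(1)$ steps. Some $\rho$ columns span the column space, and so distinguish all different rows. Hence there are $O(\rho)$ selected rows, and $\rho=\Omega(W)$.

*Many states.* Identify subsets of $\mathcal H$ with vectors $x\in\{0,1\}^{\mathcal H}$. Each continuation defines a polynomial
$$\sum_{C\subseteq\mathcal H}\mathrm{wt}(C\cup V;y,t')\prod_{e\in C}x_e$$
of degree at most $\kappa$. By inclusion–exclusion over the subsets of $V$, its value is determined by the evaluator's state after reading $x$. These polynomials span a space of dimension $\rho$. Take an orthonormal basis $p_1,\dots,p_\rho$ for the uniform measure.

Suppose there are at most $2^s$ states, and put $c=4\kappa+2$. Call a state light if its probability is below $2^{-s-c}$. By Cauchy–Schwarz and hypercontractivity,
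$$\mathbb E[p_i^2\mathbf 1_{\rm light}]\le3^\kappa2^{-c/2}\le1/2.$$
So some $x$ in a non-light state has $\sum_ip_i(x)^2\ge\rho/2$.

Normalizing $\sum_ip_i(x)p_i$ gives a polynomial $p$ with $\|p\|_2=1$ and value at least $\sqrt{\rho/2}$ throughout that state. With $q=s+c$,
$$\tfrac12\sqrt{\rho/2}\le\|p\|_q\le q^{\kappa/2}.$$
Thus $s=\Omega(W^{1/\kappa})$. All numbers in $\mathcal H$, and the time $t$, are $O(W)$. ∎

## C Proof of Theorem 3

Having a match is monotone in the set of facts. So F3 implies, for $C_x\subseteq T\subseteq U$,
$$\mathrm{tv}_x(T)=\alpha\ \text{ if }e_x\in T,\qquad \mathrm{tv}_x(T)=\beta\ \text{ otherwise}.\tag{5}$$
Subsets of fooling sets are therefore fooling. Conversely, each violation of F1–F3 is witnessed by at most $k$ blocks. So the cliques of $\Phi_Q$ are exactly the fooling sets. The relation is Presburger-definable, and Theorem 1 applies.

**The greedy evaluator.** By induction on time, $\mathit{Syn}$ and the history give the same answer on every continuation. Hence the evaluator is correct.

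Suppose that $(V,y,t')$ distinguishes $\mathit{Syn}$ from $\mathit{Syn}\setminus\{e\}$, with truth vectors $\alpha$ and $\beta$. Choose one match for each true entry of either vector. These use at most $2g\kappa$ facts, and deleting the other facts of $V$ changes neither vector. So redundancy is a Presburger condition in constantly many variables, and it is decidable.

If the numbers in $\mathit{Syn}$ and the time are at most $N$, this condition has bounded coefficients, fixed moduli and constant terms $O(N)$. Fix the residues of the variables and the truth values of all atoms. The small-solution bound then gives a distinguishing continuation with entries $O(N)$.

Choose matches for this continuation, and let $C$ consist of their facts in $\mathit{Syn}\setminus\{e\}$. This gives a block for each stored fact $e$. A constant fraction of these blocks agree on $\alpha,\beta,|C|,|V|$. Among them, draw arcs from $e$ to the members of its list $C$, and take an independent set of constant relative size. It is fooling by monotonicity. Therefore
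$$|\mathit{Syn}|=O(\omega(O(N))),$$
which proves the upper bounds in cases 1 and 2.

**Case 3.** Let $A$ be a fooling set with entries at most $N$. Encode $Y\subseteq A$ by the history $\bigcup_{x\in A}C_x\cup\{e_x:x\in Y\}$. By (5), the continuation of $x$ reveals whether $x\in Y$. The index bound gives $M(N)=\Omega(\omega(N))$, even for randomized evaluators.

**The lower bound in case 2.** The last argument gives only $\Omega(\log N)$ bits here. To gain another logarithm, we make each block move.

Include in $\mathcal L$ every atom of every selection, instantiated in all ways with the facts and the pairs $(y,t')$ of $k$ blocks. Include their moduli in $m$. Take a path with $h=3n+2$.

For each *slot* $i\in[n]$, choose a uniform grid point $\sigma_i\in[3i,3i+1]$, independently. The blocks $a(\sigma_i)$ form a fooling set. Let the history contain their lists $C$, and the facts $e$ of the odd slots. *Testing at $\tau$* means applying the continuation of $a(\tau)$.

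By (5), testing at $\sigma_i$ gives $\alpha$ for odd $i$ and $\beta$ for even $i$.

Testing at $3i+2$ gives one truth vector $\gamma$ for all $\bar\sigma$ and all $2\kappa<i\le n-2\kappa$. Indeed, a match uses history facts from at most $\kappa$ slots. For any other such $i$ and $\bar\sigma$, move these slots to odd slots, preserving their order and their side of the test position. By Lemma 5(b), the result is still a match.

Since $Q$ differs on $\alpha$ and $\beta$, it differs on $\gamma$ and one of them. So there is a fixed set of $\Omega(h)$ *active* slots $i$ for which testing at $\sigma_i$ and at $3i+2$ gives different answers.

Fix a state of a deterministic evaluator. For each active $i$, it determines the first grid point $\tau_i\in[3i,3i+2)$ at which the answer changes in the next grid step. For every $\bar\sigma$ leading to this state, some instantiated form $\ell_i$ changes sign in that step. Thus $|\ell_i|\le2^{O(h)}$ at $\tau_i$. By Lemma 5(c), $\ell_i$ has a nonzero integer slope in $W\sigma_i$.

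There are $h^{O(h)}$ choices for the collection $(\ell_i)$. Fix one. Each $\ell_i$ involves at most $k$ slots. So there are $\Omega(h)$ active slots none of whose forms involves another of these slots. After all other positions are fixed, each of these slots has at most $2^{O(h)}$ possible positions.

The probability of the state is consequently at most
$$h^{O(h)}\big(2^{O(h)}/W\big)^{\Omega(h)}.$$
For $W=2^{c'h}$ with a large constant $c'$, this is $2^{-\Omega(h^2)}$. All numbers are $2^{O(h)}$, so $M(N)=\Omega(\log^2N)$. ∎

## D Proof of Theorem 4

A *tile set* is a finite set $\mathcal T$ with relations $R_0,R_1,R_\to\subseteq\mathcal T^2$. A *tiling of depth $n$* labels the complete binary tree with $n$ levels by tiles. A parent and its left or right child must satisfy $R_0$ or $R_1$, respectively. Consecutive nodes on a level, whether or not they are siblings, must satisfy $R_\to$.

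It is undecidable whether tilings of every depth exist. By compactness, this is Kari's (2007) theorem for the hyperbolic plane; see also Theorem 1 of Aubrun et al. (2018).

**The query.** Put $\delta=10^{-4}$ and $\eta=10^{-3}$. An $S$-fact at time $p$ carries an integer vector $z(p)$, with coordinates indexed by $\mathcal T\times\mathbb Z_{15}$.

For $S$-facts at times $p<q$, their *height* is $D(p,q)=\|z(q)-z(p)\|_\infty$. Their *tile* is the tile indexing the first coordinate that attains this maximum. The pair is a *marker* at position $p$ if $q-p\le\delta D(p,q)$.

For markers with positions $p,p'$ and heights $D,D'$, the *location* of the second relative to the first is $((p'-p)/D,\,D'/D)$. Closeness of locations is measured in each coordinate. The rules, imposed on all $S$-facts, are these.

- **R1:** $q-p\le2.1D(p,q)$.
- **R2:** If $p<q<r$ and $D(p,q),D(q,r)\le1.1D(u,v)$, then $D(p,r)\le1.1D(u,v)$.
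- **R3:** If $p<q\le p'<q'$, then $\min\{D(p,q),D(p',q')\}\le1.1(q'-p)$.
- **R4:** Consider a marker with position $p$ and height $D$, and a second marker of height at least $0.3D$. If both times of the second lie in the *left window* $[p-0.9D,\,p-0.1D]$, its location is within $\eta$ of $(-\frac12,\frac12)$ and the tiles satisfy $R_0$. If they lie in the *right window* $[p+0.1D,\,p+0.9D]$, the same holds with $(\frac12,\frac12)$ and $R_1$.
- **R5:** If the location of one marker relative to another is within $0.1$ of $(2,1)$, then it is within $\eta$ of $(2,1)$ and the tiles satisfy $R_\to$.

After a case distinction on the maximal coordinates, each rule is a Boolean combination of linear inequalities in at most four facts.

Let $Q$ hold if a rule is violated, or if the attribute of a $T$-fact equals the timestamp of an earlier $S$-fact. This is a Boolean union of linear SPJ queries. Take $b=1$.

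**Tilings force linear memory.** Take a tiling of depth $n$. Identify its nodes with the dyadic subintervals of $[0,2^n)$ of length at least 2. Let $p_j$ be the $j$th binary digit of $p$, and let $\lambda_j(p)$ be the tile of the interval of length $2^{j+1}$ containing $p$. With $\mathbf e$ denoting unit vectors, put
$$z(p)=\sum_{j<n}p_j2^j\,\mathbf e_{(\lambda_j(p),\,j\bmod15)}\qquad(0\le p<2^n).$$

Let $j$ be the highest digit in which $p<q$ differ. Then $D(p,q)=(1\pm\delta)2^j$, and the tile of the pair is that of their lowest common ancestor. This node has length $2^{j+1}$ and a midpoint $c\in(p,q]$ that is an odd multiple of $2^j$.

Rules R1 and R2 follow at once. For R3, the two midpoints are distinct multiples of the smaller power of two.

For R4, the right window lies in $(c,c+2^j)$, and the second marker belongs to a digit $j'\ge j-1$. Its midpoint must be $c+2^{j-1}$, which is that of the right child. The left window is symmetric. Under the hypothesis of R5, the two markers belong to consecutive nodes on one level. In both rules the location errors are below $10\delta=\eta$.

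So every subset of these $2^n$ facts obeys the rules, and all numbers are at most $2^n$. A later $T$-fact can test membership of any timestamp. If tilings of all depths exist, the index bound gives $M(N)=\Omega(N)$.

**Otherwise rule-abiding streams are sparse.** Suppose there is no tiling of depth $n$, and put $B=10^7\cdot3^n$. Consider a history that obeys the rules. We claim that if an interval of length $\Lambda=Bw$, with $w$ a positive integer, is cut into $B$ equal pieces, then some piece contains no $S$-fact.

Assume that every piece contains one. We first show:

$(*)$ Every subinterval of length $l\ge5w/\delta$ contains a marker of height at least $0.4l$.

The first and last $S$-facts of the subinterval are at least $l-4w$ apart. By R1, their height is at least $(l-4w)/2.1$. Induction with R2 shows that this height is at most $1.1$ times the largest height of two consecutive facts. Some consecutive pair therefore has height at least $(l-4w)/2.31\ge0.4l$. Its times differ by at most $2w$, so it is a marker. This proves $(*)$.

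Apply $(*)$ to the two subintervals of length $\Lambda/20$ that meet at the center. By R3, one of the resulting markers has height $D_0\in[\Lambda/50,\,0.11\Lambda]$. Make it the root.

Recursively, use $(*)$ to choose children in the two windows of each marker. A child has height at least $0.32$ times that of its parent, so R4 applies. All windows stay within $2D_0$ of the root, and hence inside the interval. For $n$ levels, all heights are at least $3^{-n}\Lambda/50$, so the windows are long enough for $(*)$.

It remains to check $R_\to$. We show by induction that consecutive markers on a level have relative location within $\eta$ of $(2,1)$.

For siblings, R4 gives a location within $20\eta$ of $(2,1)$. For the adjacent children of two consecutive markers, R4 and the induction hypothesis give the same bound. In units of the left parent's height, their positions differ by $1\pm4\eta$ and their heights are $\frac12\pm2\eta$. In both cases R5 reduces the error to $\eta$ and gives $R_\to$.

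We have built a tiling of depth $n$, a contradiction. This proves the claim.

By induction, $[0,B^i)$ contains at most $(B-1)^i$ facts of $S$. The evaluator stores all $S$-facts until $Q$ becomes true, and afterwards stores only that it is true. It uses $O(N^{\log(B-1)/\log B}\log N)$ bits. ∎

## E Proof for Example 3

We show that the largest layered subset of $[-N,N]$ has size $2^{\Theta(\sqrt{\log N})}$. The evaluator can store the distinct $S$-values until the query becomes true. The index bound, applied to subsets of a largest layered set, gives the matching lower bound.

**Upper bound.** By the first rule, being within a factor of 2 is an equivalence relation on distances. Let its classes have maxima $D_1>\dots>D_m$. Put $D_{m+1}=1$ and $R_j=D_j/D_{j+1}$. With $L=\log(4N)$, we have $m\le L$ and $\prod_jR_j\le2^L$.

For $j\le m$, having distance at most $D_j$ partitions the set into $n_j$ clusters. Here $n_1=1$. Let $n_{m+1}$ be the size of the set.

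A cluster splits into at most three clusters of the next level, since their mutual distances lie in $[D_j/2,D_j]$. Choose a pair at such a distance in each cluster that splits. Different clusters are more than $8D_j$ apart. So, by the second rule, the chosen distances differ pairwise by at least $D_{j+1}$. At most $2R_j$ clusters split, and
$$n_{j+1}\le\min(3n_j,\ n_j+4R_j).$$

At most $\sqrt L$ indices have $R_j>2^{\sqrt L}$. Hence $n_{m+1}\le3^{\sqrt L}(1+4L2^{\sqrt L})$.

**Lower bound.** Put $\Lambda_h=1$ and $\Lambda_j=2^{j+10}\Lambda_{j+1}$. For $p\in\{0,1\}^{j-1}$, read as a binary number, let $d(p)=\Lambda_j(2^{j+3}+p)$. For $s\in\{0,1\}^h$, let
$$a_s=\sum_{j:\,s_j=1}d(s_1\dots s_{j-1}).$$

The levels below $j$ contribute at most $\Lambda_j/16$ in total. Two points whose strings split at a node $p$ of length $j-1$ thus have distance $d(p)\pm\Lambda_j/16$. This gives the first rule.

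Distances belonging to different nodes of this level differ by at least $7\Lambda_j/8$, which exceeds all distances of deeper levels. Pairs belonging to the same node fail the condition $z-x>4d$. This gives the second rule.

We obtain $2^h$ layered points, each of size $2^{O(h^2)}$. ∎
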